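\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\mi}{\mathfrak i}

\title{The Entropy of the Stationary State of the Fully Asymmetric Sherrington--Kirkpatrick Model with Synchronous Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fully asymmetric Sherrington--Kirkpatrick model with $N$ Ising spins, Gaussian couplings, synchronous updates and no external field, at any fixed positive temperature. The chain is not reversible, and no explicit expression for its stationary law is known. We first show that, from an iid initial state and as $N\to\infty$, the information carried by a noisy snapshot of the whole network obeys an autonomous recursion on functions of one variable.

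Our main result identifies the Shannon entropy of the stationary law. The entropy per spin converges in probability to a constant, which is read off from the unique fixed point of the recursion and is given by an explicit variational formula. Time tends to infinity before $N$ does, and the couplings are quenched. We also prove asymptotic equipartition and compute the mutual information between two stationary states at any fixed time lag. The limiting entropy is strictly below $\log2$ at every finite temperature, although any fixed number of spins are asymptotically independent and unbiased. It stays bounded away from zero as the temperature tends to zero.
\end{abstract}

\noindent\textbf{Keywords:} spin glass, asymmetric couplings, nonequilibrium stationary state, entropy, neural networks.

\section{Introduction}

A spin system with symmetric couplings relaxes to a Gibbs measure, and the first quantity one computes is its free energy or its entropy. In the standard models of recurrent neural networks the couplings $J^{jk}$ and $J^{kj}$ are independent \cite{CS,SCS}. Detailed balance then fails, and the stationary law is known only as the Perron vector of a random matrix of exponential size. Dynamical mean-field theory describes the motion of a typical spin. It does not say how many configurations the network as a whole occupies.

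We answer this question for Ising spins with synchronous updates, the dynamics of Little \cite{Little}. Let $J$ be an $N\times N$ matrix with iid $\mathcal N(0,1/N)$ entries, and fix $\beta\in(0,\infty)$. Given $J$, let $(x_t)$ be the Markov chain on $\{-1,1\}^N$ with kernel
\begin{equation}\label{eq:kernel}
P_J(x,y)=\prod_{j=1}^N\frac{\exp(\beta y^j(Jx)^j)}{2\cosh(\beta(Jx)^j)},
\end{equation}
and let $\pi_J$ be its stationary law. Any fixed number of spins look like fair coins under $\pi_J$ (Remark \ref{rem:marginals}). We show that $\pi_J$ nevertheless lives on $e^{N(S(\beta)+o(1))}$ configurations, for an explicit $S(\beta)<\log2$.

\subsection*{Relation to previous work}

The single-spin theory of asymmetric models goes back to Crisanti and Sompolinsky \cite{CS}. On bounded time intervals it was made rigorous by large deviations, in \cite{BG} for Langevin dynamics and in \cite{MS} for discrete time. Auffinger and Biswas \cite{AB} prove that the limiting equations of non-reciprocally coupled spherical models have a stationary regime at high temperature.

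For the chain \eqref{eq:kernel}, Aguilera, Igarashi and Shimazaki \cite{AIS} computed the entropy rate and the entropy production by path integrals. Both are averages of local observables, whereas the entropy of $\pi_J$ is not. At zero temperature, Bastolla and Parisi \cite{BP} estimated the probability that a trajectory revisits a configuration, using an annealed approximation. They found it exponentially larger than $2^{-N}$, which points to a loss of entropy. In linear networks the stationary law is Gaussian, and its covariance spectrum in discrete time is determined in \cite{ZV}. For exclusion processes driven at the boundary, the stationary entropy agrees to leading order with that of the local equilibrium product measure \cite{Bah,DLS}. The present model behaves differently. As far as we know, its stationary entropy has not been determined before, even heuristically.

Our starting point is the work of MacLaurin and Vilanova \cite{MV} on the fully asymmetric spherical model. They represent the single-spin limit by an infinite chain of replicas, each driven by the one before, and deduce autonomous equations for a spectral density. We ask whether a chain of this kind, and an autonomous equation, can also describe the full $N$-spin law of a nonlinear network.

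The $N$-spin counterpart of their chain is a feed-forward network with an independent matrix in each layer. The entropy of such a network of fixed depth is known. It was obtained for one layer by Barbier et al.\ \cite{BKMMZ}, for two by Gabri\'e et al.\ \cite{Gab}, and for any number by Chen and Xia \cite{CX}. The idea of propagating the information of a Gaussian channel from layer to layer appears in \cite{Reeves,CX}. These proofs use the independence of the layers.

\subsection*{Contribution of this paper}

As a preliminary step, we prove that the multi-layer formula holds for \eqref{eq:kernel} at each fixed time, although one matrix is reused at every step. We add observations gradually, as in \cite{RP}, and compare with a Hamilton--Jacobi equation, as in \cite{CX}. The reuse of $J$ is handled by allowing side observations that mix the present state with earlier ones.

The main contribution is the passage to the stationary law. A stationary state has had unlimited time to adapt to $J$. A fixed-time analysis therefore cannot exclude, for instance, that $\pi_J$ is a mixture of exponentially many metastable states. Our proof uses no bound on the mixing time, and has three parts. First, a counting argument excludes frozen components of the trajectory. Second, a transport inequality lets us replace $J$ by a matrix $J'$ that is nearly independent of the present state, lies at bounded Frobenius distance from $J$, and predicts the same future. Third, we show that such perturbations do not affect the law at time $T$ on the exponential scale, with a rate that is \emph{uniform in $T$}. This uniformity allows the limits in time and in $N$ to be exchanged.

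Section 2 states the results, and Section 3 analyzes the variational formula. Section 4 proves the fixed-time theorem. Section 5 treats the stationary law.

\medskip
\textit{Notation:} Superscripts index sites. We put $\langle x,y\rangle_N=x\cdot y/N$ and $|x|_N^2=\langle x,x\rangle_N$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$; recall that $\PP(\|J\|>3)\le e^{-cN}$. We write $H$ for entropy (discrete or differential), $I$ for mutual information, $\KL$ for relative entropy, and $\nu[\phi]$ for $\int\phi\,d\nu$. A subscript $J$, as in $\PP_J$, $\E_J$ or $I_J$, means that $J$ is held fixed, so that $I(\cdot\,;\cdot\mid J)=\E I_J(\cdot\,;\cdot)$. The letters $V,W,Z$, with or without primes, denote independent standard Gaussian arrays of the appropriate size.

\section{Outline of Model and Main Results}

Write $\theta(h)=\tanh(\beta h)$. For $r\in[0,\infty)$ let $Y_r(x)=\sqrt r\,x+Z$, and let $Y_\infty(x)=x$. For a single spin $s$ with mean $m$, put $\mi(m,r)=I(s;Y_r(s))$. Thus $\mi(m,\infty)$ is the entropy of $s$. For $q\in[0,1]$ and $r\in[0,\infty]$ define
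\begin{equation}
f_q(h)=\E\,\theta(h+\sqrt{1-q}\,W),\qquad \psi(q,r)=\E\,\mi\big(f_q(\sqrt q\,V),r\big).
\end{equation}
The autonomous evolution acts on functions $\iota:[0,\infty]\to[0,\infty)$ by
\begin{equation}\label{eq:T}
(\cT\iota)(r)=\inf_{0\le\lambda<\infty}\big\{\iota(\lambda)+\Lambda(\lambda,r)\big\},\qquad
\Lambda(\lambda,r)=\max_{q\in[0,1]}\Big\{\psi(q,r)-\frac\lambda2(1-q)\Big\}.
\end{equation}

\begin{theorem}\label{thm:finite}
Let $\beta\in(0,\infty)$. Suppose that $x_0$ is independent of $J$ and has iid entries with mean $\tilde q\in[0,1]$. Put $\iota_0=\mi(\tilde q,\cdot)$ and $\iota_{t+1}=\cT\iota_t$. For every fixed $t\ge0$ and $r\in[0,\infty]$,
\[
\lim_{N\to\infty}\frac1NI\big(x_t;Y_r(x_t)\mid J\big)=\iota_t(r).
\]
\end{theorem}

Write $\iota_t^-$ for the solution with $\tilde q=1$ (a deterministic start) and $\iota_t^+$ for the solution with $\tilde q=0$ (a uniform start). Define
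\begin{align}
L(q,q')&=\sup_{0\le r<\infty}\Big\{\psi(q,r)-\frac r2(1-q')\Big\},\\
S(\beta)&=\inf\Big\{\sum_{k\ge0}L(q_{k+1},q_k)\ :\ q_0=1,\ \ q_1,q_2,\ldots\in[0,1]\Big\}.\label{eq:S}
\end{align}

\begin{lemma}\label{lem:fixed}
The operator $\cT$ has a unique fixed point $\iota_*$ with $0\le\iota_*\le\mi(0,\cdot)$. There is a constant $C=C(\beta)$ such that, for all $t\ge1$,
\[
\iota_t^-\le\iota_*\le\iota_t^+\le\iota_t^-+C/t .
\]
Moreover, $\iota_*(\infty)=S(\beta)$.
\end{lemma}

Our main theorem states that this fixed point describes the stationary law of the finite system.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,\infty)$, and let $x_0$ have law $\pi_J$ given $J$. The following limits hold in probability as $N\to\infty$.
\begin{enumerate}
\item[(i)] (Entropy and equipartition.)
\[
\frac1NH(\pi_J)\longrightarrow S(\beta),\qquad -\frac1N\log\pi_J(x_0)\longrightarrow S(\beta).
\]
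\item[(ii)] (Noisy snapshots.) For every $r\in[0,\infty)$, $\ N^{-1}I_J(x_0;Y_r(x_0))\to\iota_*(r)$.
\item[(iii)] (Memory.) For every fixed $t\ge1$, $\ N^{-1}I_J(x_0;x_t)\to S(\beta)-\iota_t^-(\infty)$. This limit is at most $C/t$.
\end{enumerate}
\end{theorem}

\section{Discussion and Analysis of the Formula}

Formula \eqref{eq:S} is a least-action principle on a half-infinite chain, with one link for each past time. Heuristically, $q_k$ is the overlap of two independent reconstructions of $x_{-k}$ from $(x_0,J)$. We do not use this interpretation.

After averaging over $J$, the stationary state is exactly uniform, by the symmetry $J\mapsto\mathrm{diag}(z)J\,\mathrm{diag}(z)$, $z\in\{-1,1\}^N$. Theorem \ref{thm:main} therefore also says that one stationary snapshot carries $N(\log2-S(\beta))+o(N)$ nats of information about the couplings.

\begin{proposition}\label{prop:bounds}
The function $S$ is nonincreasing. With $\gamma=(\E\,\theta'(V))^2>0$,
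\[
\frac1{144}\le S(\beta)\le\log2-\frac12\big(\gamma-\log(1+\gamma)\big)<\log 2 .
\]
As $\beta\to0$, $S(\beta)=\log2-\beta^4/4+O(\beta^6)$.
\end{proposition}

The entropy injected per spin in one step is $\iota_1^-(\infty)=\E\,\mi(\theta(V),\infty)$, which tends to zero as $\beta\to\infty$. By the lower bound, the stationary entropy does not. Our results do not cover zero temperature, external fields, partially symmetric couplings or asynchronous updates.

\subsection{Details on the variational problem}

Let $\Gamma(c)=\E[\theta(g)\theta(g')]$ for standard Gaussians $g,g'$ with correlation $c$, and put $\rho=\Gamma(1)<1$. Then $\Gamma(q)=\E f_q(\sqrt qV)^2$ for $q\ge0$. Since $\theta$ is odd, the Hermite expansion gives
\begin{equation}\label{eq:Gamma}
|\Gamma(c)|\le\rho|c|,\qquad \Gamma(q)\ge\gamma q\quad(q\ge0).
\end{equation}

The function $\mi(\cdot,r)$ is even, continuous and concave. The function $\psi(\cdot,r)$ is continuous, nonincreasing and concave. To see this, let $(B_q)$ be a Brownian motion, let $s$ have conditional mean $\theta(B_1)$, and put $Y=Y_r(s)$. Then $\psi(q,r)=\psi(0,r)-I(Y;B_q)$. The increment $I(Y;B_{q+\delta}-B_q\mid B_q)$ is nonnegative. It is nondecreasing in $q$, because conditioning on further increments, which are independent of the given one, can only increase it.

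We also have $\psi(q,r)=I(s;Y\mid B_q)$. By the I--MMSE relations \cite{GWSV},
\[
2\partial_r\psi=\E\operatorname{Var}(s\mid Y,B_q)\in[0,1],\qquad 2\partial_r^2\psi=-\E\big[\operatorname{Var}(s\mid Y,B_q)^2\big]\in[-1,0].
\]
Hence $\psi(q,r)\ge r(1-\Gamma(q))/2-r^2/4$. Together with $\psi(0,r)\le\frac12\log(1+r)$, this yields
\begin{equation}\label{eq:Lbounds}
L(q,q')\ge\tfrac14\big(q'-\Gamma(q)\big)_+^2,\qquad L(0,q)\le-\tfrac12\big(q+\log(1-q)\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
The operator $\cT$ preserves order and is $1$-Lipschitz in the uniform norm. Also $\cT0\ge0$ and $\cT\iota_0^+\le\Lambda(0,\cdot)=\iota_0^+$. Thus $\iota_t^-$ increases in $t$, $\iota_t^+$ decreases, and $\iota_t^-\le\iota_t^+$.

Concavity of $\psi$ in each variable gives
\[
\psi(q,r)=\inf_{\lambda\ge0}\Big\{\Lambda(\lambda,r)+\frac\lambda2(1-q)\Big\},\qquad
\psi(q,\lambda)=\inf_{q'\in[0,1]}\Big\{L(q,q')+\frac\lambda2(1-q')\Big\}.
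\]
By the first identity, if $\iota(\lambda)=\inf_q\{u(q)+\lambda(1-q)/2\}$ for all finite $\lambda$, then $\cT\iota(r)=\inf_q\{u(q)+\psi(q,r)\}$. The second identity and induction now give
\begin{equation}\label{eq:path}
\iota_t^-(r)=\inf_{q_1,\dots,q_t}\Big\{\psi(q_1,r)+\sum_{k=1}^{t-1}L(q_{k+1},q_k)\Big\}.
\end{equation}
Likewise $\iota_{t-1}^+(r)$ is the same infimum restricted to $q_t=0$.

Take a nearly optimal sequence in \eqref{eq:path}; its cost is at most $1$. Put $\epsilon_k=(q_k-\rho q_{k+1})_+$. Then $\sum\epsilon_k^2\le4$ by \eqref{eq:Gamma} and \eqref{eq:Lbounds}, so $(\sum q_k^2)^{1/2}\le3/(1-\rho)$. Hence $q_k^2\le C/t$ for some $k\le t$. Cut the sequence at this index and set $q_{k+1}=0$. By \eqref{eq:Lbounds}, $\iota_t^+\le\iota_k^+\le\iota_t^-+C'/t$.

The two sequences therefore have a common uniform limit $\iota_*$, and it is a fixed point. Every fixed point between $0$ and $\iota_0^+$ lies between $\iota_t^-$ and $\iota_t^+$, which proves uniqueness. Finally, $L\ge0$, $L(0,0)=0$ and $L(q,1)=\psi(q,\infty)$. It follows that $\iota_t^-(\infty)\le S(\beta)\le\iota_t^+(\infty)$ for all $t$.
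\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
For $h>0$, $f_q(h)$ is the integral of $\theta$ over $(0,\infty)$ against a nonnegative measure. So $|f_q|$ increases with $\beta$, and $\psi$, $L$ and $S$ decrease. Letting $\beta\to\infty$ also gives $\Gamma(q)\le\frac2\pi\arcsin q$.

A sequence of finite cost satisfies $q_k\le\sum_{l\ge k}\rho^{l-k}\epsilon_l\to0$. Hence $q_k\ge\frac12>q_{k+1}$ for some $k$, and this step costs at least $\frac14(\frac12-\frac13)^2=\frac1{144}$. For the upper bound, use the sequence $(1,q,0,0,\dots)$ with $q=\gamma/(1+\gamma)$, the bound \eqref{eq:Lbounds}, and $L(q,1)\le\log2-\Gamma(q)/2$.

Finally, $\mi(m,\infty)\ge\log2-m^2/2-m^4/4$, $|f_q(h)|\le\beta|h|$, $\rho\le\beta^2$ and $\sum_{k\ge1}\epsilon_k^2\ge(1-\rho^2)q_1^2$. Every sequence therefore costs at least $\log2-\beta^2q_1/2+(1-4\beta^4)q_1^2/4$. Minimizing over $q_1$ matches the upper bound up to $O(\beta^6)$, since $\gamma=\beta^2+O(\beta^4)$.
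\end{proof}

\section{Proof of Theorem \ref{thm:finite}}

We first record a type formula and a concentration estimate, both of which are used again in Section 5. We then prove the upper and lower bounds by induction on $t$.

\subsection{Types and concentration}

A \emph{forest} $F$ is a finite union of disjoint finite rooted trees. Let $F^\circ$ be its set of non-root vertices, and let $v^-$ be the parent of $v\in F^\circ$. Given states at the roots, we run the chain on $F$ by drawing each $x_v$ independently from $P_J(x_{v^-},\cdot)$. For $\bx=(x_v)_{v\in F}$ put
\[
\Pi_J(\bx)=\prod_{v\in F^\circ}P_J(x_{v^-},x_v),\qquad \nu_\bx=\frac1N\sum_{j=1}^N\delta_{(x_v^j)_{v\in F}} .
\]
We call $\nu_\bx$ the \emph{type} of $\bx$.

Let $\nu$ be a law on $\{-1,1\}^F$. Let $(g_v)_{v\in F}$ be centered Gaussian with covariance $\nu[s_us_v]$. Given $g$, let $(s_v)_{v\in F^\circ}$ be independent spins with means $\theta(g_{v^-})$. We write $\hat Q_\nu$ for the law of $(g,s)$ and $Q_\nu$ for the law of $s$. The law $Q_\nu$ is positive and continuous in $\nu$, and
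\begin{equation}\label{eq:Qcov}
Q_\nu[s_v]=0,\qquad Q_\nu[s_us_v]=\Gamma\big(\nu[s_{u^-}s_{v^-}]\big)\quad(u\ne v).
\end{equation}

The rows of $J$ are independent, so $\E\,\Pi_J(\bx)=\exp(N\nu_\bx[\log Q_{\nu_\bx}])$. Suppose that the root spins are independent of $J$ and iid over sites, with law $\chi$. The method of types \cite{DZ} gives, for each type $\nu$,
\begin{equation}\label{eq:types}
\PP(\nu_\bx=\nu)=\exp\big(-N\,\KL(\nu\,\|\,\chi\otimes Q_\nu)+O(\log N)\big).
\end{equation}
This is an elementary form of the large deviation principles in \cite{BG,MS}. The equation $\nu=\chi\otimes Q_\nu$ determines $\nu$ generation by generation, and $\nu_\bx$ converges in probability to its solution. When $\chi$ is uniform, we denote the solution by $\nu_F$. In the setting of Theorem \ref{thm:finite}, \eqref{eq:Qcov} shows that
\begin{equation}\label{eq:orth}
\langle x_t,x_u\rangle_N\to0\quad\text{in probability, for }t\ne u.
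\end{equation}

We say that $\xi_N\to0$ \emph{exponentially} if, for each $\epsilon>0$, the probability that $|\xi_N|>\epsilon$ is at most $Ce^{-cN}$.

\begin{lemma}\label{lem:conc}
Suppose that all root spins are independent given $J$. Let $\Xi=\Xi_N$ satisfy, for $\|J\|,\|J'\|\le3$,
\[
|\Xi(J,\bx)-\Xi(J',\bx')|\le C\Big(\|J-J'\|+\sum_v|x_v-x_v'|_N\Big).
\]
Then $\Xi-\E_J\Xi\to0$ exponentially under $\PP_J$, uniformly in $\|J\|\le3$ and in the law of the roots. If the roots are independent of $J$, there are constants $\xi_N$ such that $\Xi-\xi_N\to0$ exponentially under $\PP$.
\end{lemma}

\begin{proof}
Samples $y\sim P_J(x,\cdot)$ and $y'\sim P_{J'}(x',\cdot)$ can be coupled so that
\[
\E|y-y'|_N^2\le2\beta|Jx-J'x'|_N\le6\beta\big(|x-x'|_N+\|J-J'\|\big).
\]
Order the vertices with parents first. By this coupling, the conditional expectation of $\Xi$ given $J$ and the first $k$ states has a modulus of continuity independent of $N$. A function with such a modulus concentrates exponentially under any product law on $\{-1,1\}^N$, and under the Gaussian law of $J$ \cite{Ledoux}. Apply this to one vertex at a time, and finally to $J$.
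\end{proof}

We apply the lemma to a trajectory $\bx$ whose initial state is as in Theorem \ref{thm:finite}. From \eqref{eq:kernel}, $N^{-1}\log P_J(x,y)$ is Lipschitz in $(J,y)$ on $\|J\|\le3$, uniformly in $x$. So if $\mu_{t,J}$ is the law of $x_t$ given $J$, and $t\ge1$, then
\begin{equation}\label{eq:concH}
N^{-1}\big(-\log\mu_{t,J}(x_t)-H(x_t\mid J)\big)\to0\quad\text{exponentially}.
\end{equation}
Next let $\cO=A\bx+Z$, where $A$ is a linear map of bounded operator norm. Its information density is
\[
\mathfrak d(\cO)=\log\frac{p(\cO\mid\bx)}{p(\cO\mid J)}=-\log\E_J'\exp\Big(-\tfrac12|A(\bx-\bx')|^2-Z\cdot A(\bx-\bx')\Big),
\]
where $\E_J'$ averages over an independent trajectory $\bx'$. It is $O(\sqrt N)$-Lipschitz in $Z$. Its average over $Z$, divided by $N$, is bounded and satisfies the hypothesis of the lemma. Hence
\begin{equation}\label{eq:concI}
N^{-1}\big(\mathfrak d(\cO)-I(\bx;\cO\mid J)\big)\to0\quad\text{exponentially}.
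\end{equation}

\subsection{The induction and the upper bound}

Let $X$ be the $N\times(t+1)$ matrix with columns $x_0,\dots,x_t$. Index $\mathbb R^{t+1}$ by $0,\dots,t$, and let $\be$ be its last basis vector. For a positive semidefinite matrix $R$ put $U_R=XR^{1/2}+Z'$. The induction hypothesis is that Theorem \ref{thm:finite} holds at time $t$ for all finite $r$, and that
\begin{equation}\label{eq:hyp}
\liminf_{N\to\infty}\frac1NI(X;U_R\mid J)\ge\iota_t(R_{tt})\qquad\text{for all }R\succeq0.
\end{equation}
Both statements hold at $t=0$.

Fix $r\in(0,\infty)$ and $b\in\mathbb R^{t+1}$, and put $\bx=(x_0,\dots,x_{t+1})$. Define
\[
Y=\sqrt r\,x_{t+1}+Xb+Z,\qquad \cO_{n,R}=(Y^1,\dots,Y^n,U_R),\qquad G_N\Big(\frac nN,R\Big)=\frac1NI(\bx;\cO_{n,R}\mid J),
\]
and interpolate linearly in the first variable. One more coordinate of $Y$ adds at most $(t+2)\log2$ to the information. Replacing $R$ by $R+R'$, with $R'\succeq0$, is equivalent to adding an independent observation $U_{R'}$, and adds at most $CN\|R'\|$. So the functions $G_N$ are uniformly Lipschitz. Let $G$ be any subsequential limit.

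\begin{lemma}\label{lem:upper}
If $b=0$, then $G(1,0)\le\cT\iota_t(r)$.
\end{lemma}

\begin{proof}
Write $G(\alpha,\tau)$ for $G(\alpha,\tau\be\be^T)$. Fix $\lambda\ge0$, $0<\epsilon<\tau$ and $\alpha<\alpha+\delta\le1$. Let $n=\lfloor\alpha N\rfloor$, $\cO=\cO_{n,\tau\be\be^T}$ and $B=\{n+1,\dots,n+\lfloor\delta N\rfloor\}$. Let $J^B$ denote the rows of $J$ indexed by $B$, and put $m=\E[x_t\mid\cO,J^{B^c}]$.

The rows $J^B$ act on $\cO$ only through the spins in $B$ at times $1,\dots,t$. By the chain rule,
\[
0\le I(\bx;\cO\mid J^{B^c})-I(\bx;\cO\mid J)=I(J^B;\cO\mid J^{B^c})\le t|B|\log2 .
\]
The function $\tau\mapsto N^{-1}I(\bx;\cO\mid J^{B^c})$ is concave, with derivative $\frac12\E|x_t-m|_N^2$. Therefore
\begin{equation}\label{eq:mmse}
\frac\epsilon2\,\E|x_t-m|_N^2\le G(\alpha,\tau)-G(\alpha,\tau-\epsilon)+t\delta\log2+o(1).
\end{equation}

Put $\hat m=m/|m|_N$ (a fixed vector with $|\hat m|_N=1$ if $m=0$) and $\kappa=\langle\hat m,x_t\rangle_N$. Then $1-\kappa^2\le|x_t-m|_N^2$. We use Gaussian conditioning, as in \cite{Bolt}. Fix $J^{B^c}$ and all the noise variables. Each of $x_0,\dots,x_t,\hat m$ is then a function of the images under $J^B$ of the preceding ones. Orthonormalize these vectors in order for $\langle\cdot,\cdot\rangle_N$, completing the family if it is degenerate. The images of the resulting vectors under $J^B$ are independent standard Gaussian vectors. By the law of large numbers, the empirical law of $((Jx_t)^j,(J\hat m)^j)_{j\in B}$ is within $o(1)$, in probability, of the law of $(\kappa V+\sqrt{1-\kappa^2}W,V)$.

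Let $p_\kappa(\cdot\mid V)$ be the conditional density of $Y_r(s)$ given $V$, when $s$ has conditional mean $\theta(\kappa V+\sqrt{1-\kappa^2}W)$. Revealing $\kappa$ to precision $1/N$ costs $O(\log N)$ in entropy. Bounding entropy by cross-entropy, we obtain
\[
H(Y^B\mid\cO,J)\le-\sum_{j\in B}\E\log p_\kappa\big(Y^j\mid(J\hat m)^j\big)+o(N)=|B|\Big(\E\psi(\kappa^2,r)+\tfrac12\log2\pi e\Big)+o(N).
\]
The equality holds because each summand, averaged over $x_{t+1}^j$ and $Z^j$, is a bounded continuous function of $\kappa$ and the two fields.

Now $\psi(\kappa^2,r)\le\Lambda(\lambda,r)+\lambda(1-\kappa^2)/2$. With \eqref{eq:mmse}, this gives
\[
\frac{G(\alpha+\delta,\tau)-G(\alpha,\tau)}\delta\le\Lambda(\lambda,r)+\frac\lambda\epsilon\big(G(\alpha,\tau)-G(\alpha,\tau-\epsilon)+t\delta\log2\big).
\]
Let $\delta\to0$ and then $\epsilon\to0$. We find $\partial_\alpha G-\lambda\partial_\tau G\le\Lambda(\lambda,r)$ almost everywhere. Integrate along $\alpha\mapsto(\alpha,\tau_0+(1-\alpha)\lambda)$, which is legitimate for almost every $\tau_0>0$, and let $\tau_0\to0$. The result is $G(1,0)\le\iota_t(\lambda)+\Lambda(\lambda,r)$.
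\end{proof}

\subsection{The lower bound}

The next lemma says that a new coordinate of $Y$ is hard to predict if no linear combination of earlier states removes the uncertainty in $x_t$.

\begin{lemma}\label{lem:cavity}
There is a function $\omega(\eta)\ge0$, tending to zero with $\eta$, with the following property. Let $\alpha\in(0,1]$, $R\succeq0$, $q\in[0,1]$ and $\eta>0$. Suppose that, for every unit vector $a\in\mathbb R^{t+1}$,
\begin{equation}\label{eq:foc}
\liminf_{\epsilon\downarrow0}\frac2\epsilon\big(G(\alpha,R+\epsilon aa^T)-G(\alpha,R)\big)\ge(1-q)a_t^2-\eta .
\end{equation}
Then $G(\alpha,R)-G(\alpha-\delta,R)\ge\delta(\psi(q,r)-\omega(\eta))$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
Fix a fine finite net of unit vectors $a$. Choose $\epsilon$, and then $\delta$, so that on this net
\begin{equation}\label{eq:foc2}
\frac2\epsilon\big(G(\alpha',R+\epsilon aa^T)-G(\alpha',R)\big)\ge(1-q)a_t^2-2\eta,\qquad\alpha'\in[\alpha-\delta,\alpha].
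\end{equation}
Take any sequence $n<N$ with $n/N\in[\alpha-\delta,\alpha]$, and put $i=n+1$ and $\cO=\cO_{n,R}$. It suffices to show that $\liminf I(\bx;Y^i\mid\cO,J)\ge\psi(q,r)-\omega(\eta)$.

\emph{Step 1: the cavity law.} Let $\PP^i$ be the law of $(J,X,\cO)$ when the spins $x_1^i,\dots,x_t^i$ are drawn uniformly and the other spins follow \eqref{eq:kernel}. Under $\PP^i$, the row $J^i$ is independent of $X$, $\cO$ and the other rows. With $h_u=(Jx_u)^i$,
\[
\frac{d\PP}{d\PP^i}=w(h):=\prod_{u<t}\big(1+x_{u+1}^i\theta(h_u)\big).
\]
This density is at most $2^t$ and is bounded below in $\PP^i$-probability. Convergence in probability is therefore the same under the two laws.

Let $\mathcal F$ be generated by $\cO$, the other rows of $J$, the row $X^i$, and $\ell$ further rows of $X$ at known, independent, uniform positions. Let $\langle\cdot\rangle$ denote the $\PP^i$-conditional average over $X$ given $\mathcal F$. We use the pinning argument of \cite{Mon}. The conditional entropy of a random row of $X$ is at most $(t+1)\log2$. When $\ell$ increases by one, it drops by the conditional mutual information of two random rows. Hence, for some $\ell\le\sqrt N$, this mutual information is $O(N^{-1/2})$. Fix such an $\ell$, and put
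\[
M=\langle X\rangle,\qquad A=\frac1NM^TM,\qquad E=\frac1N\big\langle(X-M)^T(X-M)\big\rangle .
\]
Let $X'$ be a conditionally independent copy of $X$. By Pinsker's inequality, the three matrices
\begin{equation}\label{eq:pin}
\frac1NM^T(X-M),\qquad\frac1N(X-M)^T(X'-M),\qquad\frac1N(X-M)^T(X-M)-E
\end{equation}
tend to zero in $L^2(\PP^i)$. With \eqref{eq:orth}, this gives $A+E\to I$ in probability.

\emph{Step 2: a lower bound on $E$.} Work under $\PP$, and add the observation $U'=\sqrt\epsilon\,Xa+Z''$. Given $\cO$, $J$ and the pinned positions, $M$ takes at most $e^{o(N)}$ values. Let $\hat p$ be the uniform mixture of the densities $\mathcal N(\sqrt\epsilon\,Ma,I)$ over these values. By Markov's inequality, $\hat p(U')\le Np(U'\mid\cO,J)$ with probability tending to one. Since $Z''$ is independent of $X-M$, with probability tending to one we have
\[
\mathfrak d(\cO,U')-\mathfrak d(\cO)=\log\frac{p(U'\mid X)}{p(U'\mid\cO,J)}\le\frac\epsilon2|(X-M)a|^2+o(N).
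\]
Apply \eqref{eq:concI} and \eqref{eq:foc2} on the left, and \eqref{eq:pin} on the right. If the net is fine enough, then with probability tending to one
\begin{equation}\label{eq:E}
E\succeq(1-q)\be\be^T-4\eta I,\qquad\|A+E-I\|\le\eta .
\end{equation}

\emph{Step 3: the new coordinate.} The function $\Upsilon(u,v)=u\,\mi(v/u,r)$ is continuous and concave on the cone $|v|\le u$. Conditioning reduces entropy, and $X^i$ is $\mathcal F$-measurable. By Bayes' rule,
\[
I(\bx;Y^i\mid\cO,J)\ge\E\,\mi\big(\E[\theta(h_t)\mid\mathcal F,J^i],r\big)=\E^i\,\Upsilon\big(\langle w(h)\rangle,\langle w(h)\theta(h_t)\rangle\big).
\]
Given $\mathcal F$, $X$ and $X'$, the vectors $M^TJ^i$, $(X-M)^TJ^i$ and $(X'-M)^TJ^i$ are jointly Gaussian under $\PP^i$. By \eqref{eq:pin}, their covariance is $\mathrm{diag}(A,E,E)+o(1)$. Expanding the square, we conclude that for bounded Lipschitz $\phi$,
\[
\E^i\big|\langle\phi(h)\rangle-\E_W\phi(M^TJ^i+E^{1/2}W)\big|^2\to0 .
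\]
The lower bound is therefore $\E^i\Psi(A,E,X^i)+o(1)$, where, with $\bar h=A^{1/2}V+E^{1/2}W$,
\[
\Psi(A,E,X^i)=\E_V\Upsilon\big(\E_Ww(\bar h),\,\E_W[w(\bar h)\theta(\bar h_t)]\big).
\]
Suppose first that $A+E=I$ and $E\succeq(1-q)\be\be^T$. We can then split off part of the noise $E^{1/2}W$ and write $\bar h=h'+\sqrt{1-q}\,W'\be$. The coordinates of $h'$ are independent and centered, and $h_t'$ has variance $q$. Since $w$ does not depend on the last coordinate and $\E w(h')=1$, Jensen's inequality gives
\[
\Psi\ge\E\big[w(h')\,\mi(f_q(h_t'),r)\big]=\psi(q,r).
\]
By continuity and compactness, $\Psi\ge\psi(q,r)-\omega(\eta)$ under \eqref{eq:E}, where $\omega(\eta)\to0$ and $\omega$ depends only on $\beta$, $t$ and $r$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $b$, $G(1,0)\ge\cT\iota_t(r)$.
\end{lemma}

\begin{proof}
For $\eta>0$ let
\[
\phi(\alpha,\tau)=\max_{q\in[0,1]}\Big\{(1-\alpha)\psi(q,r)-\frac\tau2(1-q)-\eta q^2\Big\}.
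\]
The maximizer $q$ is unique, by concavity of $\psi$. So $\phi$ is $C^1$, with $\partial_\alpha\phi=-\psi(q,r)$ and $\partial_\tau\phi=-(1-q)/2$. Since $G\ge0$ and $\phi\ge-\eta$, the function
\[
G(\alpha,R)+\phi(\alpha,R_{tt})+\frac\eta2\operatorname{tr}R+(\omega(\eta)+\eta)\alpha
\]
attains its minimum over $\alpha\in[0,1]$ and $R\succeq0$. At the minimum, \eqref{eq:foc} holds. If $\alpha>0$, Lemma \ref{lem:cavity} shows that decreasing $\alpha$ by $\delta$ lowers the function by at least $\eta\delta-o(\delta)$, which is impossible. So $\alpha=0$. Comparing with the point $(1,0)$ and using \eqref{eq:hyp}, we get
\[
G(1,0)+\omega(\eta)+\eta\ge\iota_t(R_{tt})+\Lambda(R_{tt},r)-\eta\ge\cT\iota_t(r)-\eta .
\]
Let $\eta\to0$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Lemmas \ref{lem:upper} and \ref{lem:lower} give the theorem at time $t+1$ for $0<r<\infty$, and the case $r=0$ is trivial. To verify \eqref{eq:hyp} at time $t+1$, let $R'\succeq0$ have size $t+2$ and last diagonal entry $r>0$. Let $\be'$ be the last basis vector. Multiplying $U_{R'}$ by the unit vector $r^{-1/2}(R')^{1/2}\be'$ produces an observation of the form $Y$, for some $b$. Thus \eqref{eq:hyp} follows from Lemma \ref{lem:lower} and data processing. This closes the induction.

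Finally, put $\epsilon_r=\max_m(\mi(m,\infty)-\mi(m,r))$, which tends to zero as $r\to\infty$. Both $N^{-1}H(x_t\mid Y_r(x_t),J)$ and $\iota_t(\infty)-\iota_t(r)$ lie in $[0,\epsilon_r]$. This gives the case $r=\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first show that a stationary start produces the same limiting types as a uniform start. We then decouple the stationary state from the matrix, and prove a stability estimate that is uniform in time. The last subsection combines these facts with Theorem \ref{thm:finite}.

\subsection{The type of the stationary chain}

\begin{proposition}\label{prop:type}
Let $F$ be a finite tree whose root has law $\pi_J$. Then $\nu_\bx\to\nu_F$ in probability.
\end{proposition}

For the proof we include the fields in the type, and put $\hat\nu_\bx=N^{-1}\sum_j\delta_{(x_v^j,(Jx_v)^j)_{v\in F}}$. If $\hat\nu$ is a law of $(s_v,g_v)_{v\in F}$, then $\nu$ denotes its spin marginal, and $\hat\nu^\circ$ the marginal obtained by deleting the root spins. Let $H^{\rm root}(\nu)$ be the conditional entropy, under $\nu$, of the root spins given all the other spins. Place the matrices $J=J_N$ on one probability space.

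\begin{lemma}\label{lem:count}
Almost surely, $\|J_N\|\le3$ for large $N$, and the following holds for every forest and along every subsequence. Let the roots have any law $\chi_N$, possibly depending on $J_N$. Suppose that the sampled root configuration has $\chi_N$-mass at most $e^{-N(\mathfrak h-o(1))}$, with probability tending to one. Then every limit in distribution $\hat\nu$ of $\hat\nu_\bx$ under $\PP_J$ satisfies, almost surely,
\begin{equation}\label{eq:count}
\KL(\hat\nu^\circ\,\|\,\hat Q_\nu)\le H^{\rm root}(\nu)-\mathfrak h .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be a bounded continuous function of the fields and the non-root spins. There are at most $e^{NH(\nu)}$ configurations of type $\nu$. Independence of the rows of $J$, followed by Jensen's inequality over the non-root spins, gives
\[
\E\sum_{\bx:\,\nu_\bx=\nu}\Pi_J(\bx)e^{N\hat\nu_\bx[\phi]}\le\exp\Big(NH^{\rm root}(\nu)+N\log\hat Q_\nu[e^\phi]\Big).
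\]
There are polynomially many types. By Markov's inequality and Borel--Cantelli, almost surely for large $N$ each sum is at most $e^{\sqrt N}$ times this bound. We can arrange this for all forests, and for a countable family of functions $\phi$ sufficient for the Donsker--Varadhan formula.

For such a sequence $(J_N)$, Markov's inequality under $\PP_J$ shows that
\[
\hat\nu_\bx[\phi]-\log\hat Q_{\nu_\bx}[e^\phi]\le H^{\rm root}(\nu_\bx)-\mathfrak h+o(1)
\]
with probability tending to one. Pass to the limit and take the supremum over $\phi$.
\end{proof}

For the rest of this subsection, fix a sequence $(J_N)$ as in Lemma \ref{lem:count}. The laws $\hat\nu_\bx$ then lie in a compact set. Define
\[
\Phi(m)=f_{|m|_N^2}(Jm),\qquad m\in[-1,1]^N,
\]
where $f_q$ acts coordinatewise. The map $\Phi$ is Lipschitz for $|\cdot|_N$, uniformly in $N$.

\begin{lemma}\label{lem:product}
There is $\kappa=\kappa(\beta)>0$ with the following property. Start the chain from the product law with mean $m^N\in[-1,1]^N$, where $m^N$ may depend on $J_N$. For fixed $t\ne u$,
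\[
|\E_Jx_t-\Phi^t(m^N)|_N\to0,\qquad
\limsup_{N\to\infty}\big|\E_J\langle x_t-\E_Jx_t,\,x_u-\E_Jx_u\rangle_N\big|\le(1-\kappa)^{t\wedge u}.
\]
\end{lemma}

\begin{proof}
Fix a finite time horizon and pass to a subsequence. We may assume that the covariances in the statement converge to $\tilde C_{tu}$, also for $t=u$, and that $\langle\E_Jx_t,\E_Jx_u\rangle_N\to\bar C_{tu}$. We may also assume that the empirical laws of $m^N$ and of $(J\E_Jx_t)_t$ converge, to the laws of variables $\mathsf m$ and $(h_t)_t$.

Run $n$ independent copies of the chain, indexed by $a$. By Lemma \ref{lem:conc}, the limiting type has covariance $\nu[s_{t,a}s_{u,a'}]=\bar C_{tu}+\delta_{aa'}\tilde C_{tu}$, and its root spins are conditionally iid with mean $\mathsf m$. We may take $\mathfrak h=n\E\,\mi(\mathsf m,\infty)$. The right side of \eqref{eq:count} is then the mutual information between $\mathsf m$ and the root spins. This is at most $\log(n+1)$, since their sum is a sufficient statistic.

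Under $\hat Q_\nu$ we have $g_{t,a}=\zeta_t+\tilde g_{t,a}$, where the $\tilde g_{\cdot,a}$ are iid $\mathcal N(0,\tilde C)$ and independent of $\zeta$. Let $\phi(s)$ be $s_{t+1}$ or $s_{t+1}s_{u+1}$. Let $\bar\phi(\zeta)$ be its conditional mean given $\zeta$, which is a Lipschitz function. Put
\[
\Delta=\frac1n\sum_a\phi(s_{\cdot,a})-\bar\phi\Big(\frac1n\sum_ag_{\cdot,a}\Big).
\]
Hoeffding's inequality and the Gaussian tail bound give $\hat Q_\nu[e^{cn\Delta^2}]\le2$, with $c$ independent of $n$. Hence $\hat\nu[\Delta^2]\le C\log(n+1)/n$. At finite $N$, the averages over copies are within $O(n^{-1/2})$ of their $\PP_J$-expectations, in mean square over sites. Letting $n\to\infty$, we obtain
\[
\frac1N\sum_j\big|\E_J\phi(x^j)-\bar\phi\big((J\E_Jx)^j\big)\big|^2\to0 .
\]
Since $\tilde C_{tt}=1-\bar C_{tt}$, the first choice of $\phi$ gives $|\E_Jx_{t+1}-\Phi(\E_Jx_t)|_N\to0$. This proves the first claim. The two choices together give
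\begin{align*}
\tilde C_{t+1,u+1}&=\E\operatorname{Cov}\big(\theta(h_t+\tilde g_t),\theta(h_u+\tilde g_u)\mid h\big),\\
\tilde C_{t+1,t+1}&=\E\operatorname{Var}\big(\theta(h_t+\tilde g_t)\mid h\big)+\E\big[1-\theta(h_t+\tilde g_t)^2\big].
\end{align*}
Because $\E h_t^2\le9$, the last term is at least some $\kappa(\beta)>0$. Let $\varrho_{tu}$ be the correlation coefficient of $\tilde g_t$ and $\tilde g_u$, taken to be zero in the degenerate case. Functions of $\tilde g_t$ and of $\tilde g_u$ have correlation at most $|\varrho_{tu}|$ in absolute value, by the Hermite expansion. The Cauchy--Schwarz inequality now gives $|\varrho_{t+1,u+1}|\le(1-\kappa)|\varrho_{tu}|$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:type}]
Let $\mathbb T$ be the infinite tree made of a path $0,1,2,\dots$ with a copy $F_k$ of $F$ rooted at each vertex $k$. Run the chain on $\mathbb T$ from $\pi_J$. Along a subsequence, $\hat\nu_\bx$ converges in distribution for the product topology. Apply Lemma \ref{lem:count} with $\mathfrak h=0$ to all finite subtrees. Almost every value $\hat\nu$ of the limit satisfies $\KL(\hat\nu^\circ\|\hat Q_\nu)\le\log2$, and so
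\begin{equation}\label{eq:ac}
\hat\nu^\circ\ll\hat Q_\nu .
\end{equation}
Fix such a $\hat\nu$ in the support of the limit law. There are configurations $\bx^N$ with $\hat\nu_{\bx^N}\to\hat\nu$.

\emph{Step 1: weak limits.} The assignment $s_v\mapsto g_v$ extends to an isometry $m\mapsto g(m)$ from the closed span of the spins in $L^2(\nu)$ into $L^2(\hat Q_\nu)$. Consider a sequence of $p$-tuples of distinct vertices $v_1,\dots,v_p$ that leave every finite set. Suppose that $s_{v_l^-}\to m_l$ weakly in $L^2(\nu)$, and that the Gram matrix of the differences $s_{v_l^-}-m_l$ converges to $\tilde C$. We claim that, for every function $\phi$,
\begin{equation}\label{eq:weak}
\phi(s_{v_1},\dots,s_{v_p})\longrightarrow\E[\phi(s')\mid g]\quad\text{weakly in }L^2(\hat\nu).
\end{equation}
Here $s_1',\dots,s_p'$ are conditionally independent spins with means $\theta(g(m_l)+\tilde g_l)$, and $\tilde g\sim\mathcal N(0,\tilde C)$ is independent of $g$.

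Indeed, under $\hat Q_\nu$ the convergence holds against bounded continuous cylinder functions, because the Gaussian covariances converge. These functions are dense in $L^1(\hat Q_\nu)$, so \eqref{eq:ac} gives \eqref{eq:weak}.

\emph{Step 2: a frozen component yields a recurrent orbit of $\Phi$.} We will show that $s_k\to0$ weakly in $L^2(\nu)$ along a set of integers of density one. Suppose not. The unit ball of $L^2(\nu)$ is compact and metrizable in the weak topology. Some limit point of the measures $K^{-1}\sum_{k<K}\delta_{(s_{k+t})_{t\ge0}}$ must then charge sequences with a nonzero first entry. This limit point is shift invariant. By Poincar\'e recurrence, its support contains a sequence $(m_t)_{t\ge0}$ such that
\[
m_0\ne0,\qquad m_{t_l}\to m_0\ \text{ weakly, for some }t_l\to\infty .
\]
Since this sequence is in the support, there are $k_l\to\infty$ with $s_{k_l+t}\to m_t$ weakly for each $t$. By \eqref{eq:weak} with $p=1$, we have $m_{t+1}=f_{\|m_t\|^2}(g(m_t))$, $\hat\nu$-almost surely.

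By the Banach--Saks argument, we may thin both sequences so that, in norm and for every $t$,
\begin{equation}\label{eq:BS}
\frac1n\sum_{l\le n}s_{k_l+t}\to m_t,\qquad\frac1n\sum_{l\le n}m_{t_l}\to m_0 .
\end{equation}
Then $n^{-1}\sum_{l\le n}g_{k_l+t}\to g(m_t)$ in $L^2(\hat Q_\nu)$, and hence in $\hat\nu$-probability. The vectors $\bar x_t=n^{-1}\sum_{l\le n}x^N_{k_l+t}$ therefore satisfy $\lim_n\lim_N|\bar x_{t+1}-\Phi(\bar x_t)|_N=0$. Let $n$ grow slowly with $N$, and put $m^N=\bar x_0$. Since $\Phi$ is Lipschitz,
\begin{equation}\label{eq:orbit}
\langle\Phi^t(m^N),\Phi^u(m^N)\rangle_N\to\nu[m_tm_u]\qquad\text{for all }t,u\ge0 .
\end{equation}

\emph{Step 3: no such orbit exists.} Start a new trajectory from the product law with mean $m^N$. By Lemma \ref{lem:conc}, along a further subsequence the joint empirical law of $m^N$ and this trajectory has a deterministic limit. Let $(\mathsf m,\sigma_0,\sigma_1,\dots)$ have the limit law, so that $\E[\sigma_0\mid\mathsf m]=\mathsf m$. Lemma \ref{lem:product} and \eqref{eq:orbit} give
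\[
\E\,\mathsf m^2=\nu[m_0^2],\qquad\E[\mathsf m\sigma_t]=\nu[m_0m_t],\qquad\big|\E[\sigma_t\sigma_u]-\nu[m_tm_u]\big|\le(1-\kappa)^{t\wedge u}\quad(t\ne u).
\]
With \eqref{eq:BS}, these relations imply
\begin{equation}\label{eq:recover}
\frac1n\sum_{l\le n}\sigma_{t_l}\to\mathsf m\quad\text{in }L^2 .
\end{equation}
Thus $\mathsf m$ is a function of $(\sigma_t)_{t\ge1}$, and $\lim_TH(\sigma_0\mid\sigma_1,\dots,\sigma_T)\le H(\sigma_0\mid\mathsf m)$.

Apply Lemma \ref{lem:count} to the first $T$ steps of the new trajectory, with $\mathfrak h=H(\sigma_0\mid\mathsf m)$. The left side of \eqref{eq:count} is nonnegative and nondecreasing in $T$. The right side has a nonpositive limit. So the left side vanishes for every $T$. By \eqref{eq:Qcov} and \eqref{eq:Gamma}, $|\E[\sigma_t\sigma_u]|\le\rho^{t\wedge u}$ for $t\ne u$. Now \eqref{eq:recover} gives $\mathsf m=0$, which contradicts $m_0\ne0$.

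\emph{Step 4: conclusion.} We now know that $s_k\to0$ weakly along a set $\mathcal K$ of density one. For $v\in\mathbb T$, let $v+k$ be its shift by $k$ along the path. Since $f_0(0)=0$, \eqref{eq:weak} and induction on depth give $s_{v+k}\to0$ weakly along $\mathcal K$, for every $v$.

Let $\tilde\nu$ be a limit point, along $\mathcal K$, of the laws of $(s_{v+k})_{v\in\mathbb T}$. By \eqref{eq:weak}, its non-root marginal is $Q_{\tilde\nu}$. By \eqref{eq:Qcov}, vertices at depths $d\ne d'$ then have correlation at most $\rho^{d\wedge d'}$ in absolute value. So the field that drives the root of $F_\ell$ has correlation at most $\rho^{\ell-1}$ with the fields that drive the rest of $F_\ell$. As $\ell\to\infty$, every limit of the marginals $\tilde\nu|_{F_\ell}$ therefore solves the equation that defines $\nu_F$. This remains true if $\tilde\nu$ varies with $\ell$. It follows that
\[
\frac1K\sum_{k<K}\big\|\nu|_{F_k}-\nu_F\big\|_{\rm TV}\to0 .
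\]
This holds for almost every $\hat\nu$. By stationarity, all the summands have the same distribution. Hence $\nu|_{F_0}=\nu_F$ almost surely. We have proved convergence in $\PP_J$-probability for almost every sequence $(J_N)$, and the proposition follows.
\end{proof}

\begin{remark}\label{rem:marginals}
Let $x_t,x_t'$ be the endpoints of two independent paths of length $t$ from a stationary root. For each $k\ge1$, Jensen's inequality and Proposition \ref{prop:type} give
\[
N^{-k}\sum_{j_1,\dots,j_k}\E\big[\pi_J[x^{j_1}\cdots x^{j_k}]^2\big]\le\E\langle x_t,x_t'\rangle_N^k\le\rho^{tk}+o(1).
\]
Since $t$ is arbitrary and the sites are exchangeable, the $\pi_J$-law of any fixed set of spins converges in probability to the uniform law.
\end{remark}

\subsection{Decoupling the stationary state from the matrix}

We will use the standard inequality
\begin{equation}\label{eq:transfer}
P(\mathcal A)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(\mathcal A))}.
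\end{equation}
Let $\PP_0$ be the law under which the initial state is uniform and independent of the matrix. Let $\PP_\pi$ be the law under which it is stationary.

\begin{lemma}\label{lem:couple}
For every $T\ge1$ and $\eta>0$ there are random triples $(J,J',z)$ such that:
\begin{enumerate}
\item[(a)] $(J,z)$ has the law of $(J,x_0)$ under $\PP_\pi$;
\item[(b)] the law of $(J',z)$ has relative entropy $o(N)$ with respect to that of $(J,x_0)$ under $\PP_0$;
\item[(c)] $\E\|J-J'\|_F^2\le2\log2$;
\item[(d)] $\KL\big(P_J^T(z,\cdot)\,\|\,P_{J'}^T(z,\cdot)\big)\le\eta N$ with probability at least $1-\eta-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ consist of $n$ paths of length $T$ from a common root, with $n$ additional leaves attached to every vertex of these paths. Sample $(J,\bx)$ from $\PP_\pi$, and let $z$ be the root state. This gives (a).

Under both $\PP_\pi$ and $\PP_0$, the law of $\bx$ is invariant under permutations of the sites, and hence uniform on each type class. By \eqref{eq:types} and Proposition \ref{prop:type}, the relative entropy of these two laws is at most
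\[
N\,\E_\pi\KL(\nu_\bx\,\|\,\chi\otimes Q_{\nu_\bx})+O(\log N)=o(N),
\]
where $\chi$ is uniform. Given $\bx$, we draw $J'$ from $\PP_0(dJ\mid\bx)$. The law of $(J',\bx)$ then has relative entropy $o(N)$ with respect to $\PP_0$, which gives (b).

The density of $\PP_0(dJ\mid\bx)$ is proportional to $e^{-N\|J\|_F^2/2}\Pi_J(\bx)$, and $\log\Pi_J(\bx)$ is concave in $J$. This law therefore satisfies Talagrand's transport inequality $W_2^2\le(2/N)\KL$ \cite{OV}. Since $\PP_\pi\le2^N\PP_0$, the chain rule gives
\[
\E_\pi\KL\big(\PP_\pi(dJ\mid\bx)\,\|\,\PP_0(dJ\mid\bx)\big)\le N\log2 .
\]
Coupling $J$ and $J'$ optimally given $\bx$, we obtain (c).

For (d), put $D=J-J'$. Let $\bar y_v$ be the average of the $n$ leaves attached to a path vertex $v$. Under either $\PP_\pi$ or $\PP_0$, outside an exponentially unlikely event, $\|J\|\le3$ and $|\bar y_v-\theta(Jx_v)|_N^2\le2/n$ for all $v$. By \eqref{eq:transfer}, the same bounds hold for $J'$ with probability tending to one. Thus $|\theta(Jx_v)-\theta(J'x_v)|_N^2\le8/n$. Both fields have $|\cdot|_N$-norm at most $3$, and $\theta'$ is bounded below on compact sets. By truncation,
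\begin{equation}\label{eq:l1}
\|Dx_v\|_1\le\eta_nN\quad\text{for all path vertices }v,
\end{equation}
with probability tending to one, where $\eta_n\to0$ is deterministic.

We transfer this bound to a fresh trajectory. For $t<T$ let $\Sigma=N^{-1}\sum_xP_J^t(z,x)xx^T$. Let $\hat\Sigma$ be its empirical version, formed from the states $x_{t,1},\dots,x_{t,n}$ at depth $t$ on the paths. These states are iid given $(J,z)$, so $\E\|\Sigma-\hat\Sigma\|_F^2\le1/n$. For each row $D^j$,
\[
\sum_xP_J^t(z,x)|D^j\cdot x|\le\big(N\,D^j\cdot\Sigma D^j\big)^{1/2}\le\Big(\frac{\sqrt N|D^j|}n\sum_a|D^j\cdot x_{t,a}|\Big)^{1/2}+\sqrt N|D^j|\,\|\Sigma-\hat\Sigma\|_F^{1/2}.
\]
Sum over $j$, and use Cauchy--Schwarz and \eqref{eq:l1}. This yields
\[
\frac1N\sum_xP_J^t(z,x)\|Dx\|_1\le(\eta_n\|D\|_F)^{1/2}+\|D\|_F\|\Sigma-\hat\Sigma\|_F^{1/2}.
\]
Finally, $\KL(P_J(x,\cdot)\|P_{J'}(x,\cdot))\le2\beta\|Dx\|_1$. The chain rule and data processing give (d) once $n$ is large.
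\end{proof}

\subsection{Stability uniformly in time}

The constants $c_0$ and $c$ in the next two lemmas do not depend on the length of the trajectories.

\begin{lemma}\label{lem:gram}
There is $c_0=c_0(\beta)>0$ with the following property. Let $F$ be any finite union of disjoint paths, with independent uniform roots that are independent of $J$. Let $C_\bx=(\langle x_u,x_v\rangle_N)_{u,v\in F}$. Then
\[
\limsup_{N\to\infty}\frac1N\log\PP\big(\|C_\bx-I\|_F>\tfrac12\big)\le-c_0 .
\]
\end{lemma}

\begin{proof}
Put $\bar Q=\chi\otimes Q_\nu$, with $\chi$ uniform, and let $C$ be the matrix $(\nu[s_us_v])$. By \eqref{eq:types}, it suffices to show that $\KL(\nu\|\bar Q)\le c_0$ implies $\|C-I\|_F\le\frac12$. Order the vertices with parents first. We assume this bound for the first $k$ vertices and prove it for the first $k+1$.

The non-roots among the first $k+1$ vertices have distinct parents, all among the first $k$. The fields of these parents have a covariance $C'$ with $\|C'-I\|_F\le\frac12$. The density of $\mathcal N(0,C')$ with respect to $\mathcal N(0,I)$ has second moment $\det(I-(C'-I)^2)^{-1/2}\le2$. Independent fields would produce uniform spins. So the $\bar Q$-law of the first $k+1$ spins also has a density with second moment at most $2$, relative to the uniform law.

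Let $\phi=\sum_{u\ne v}A_{uv}s_us_v$ be a quadratic form in these spins, with $\|A\|_F=1$. Under the uniform law it has a universal exponential tail, by the Hanson--Wright inequality \cite{RV}. By Cauchy--Schwarz, the same holds under $\bar Q$. Hence there are universal constants $\tau_0,K_0$ such that $\log\bar Q[e^{\tau(\phi-\bar Q[\phi])}]\le K_0\tau^2$ for $0<\tau\le\tau_0$. Also $\bar Q[\phi]\le\rho/2$, by \eqref{eq:Qcov} and \eqref{eq:Gamma}. The Donsker--Varadhan inequality gives
\[
\nu[\phi]\le\frac\rho2+\frac{c_0}\tau+K_0\tau .
\]
Choose $\tau$, and then $c_0$, depending only on $\rho$, so that the right side is at most $\frac12$. Taking the supremum over $A$ completes the induction.
\end{proof}

Fix $r\in[0,\infty]$. From now on densities refer to Lebesgue measure if $r<\infty$ and to counting measure if $r=\infty$. We identify each density with its measure. Let $\mu_J$ be the density of $Y_r(x_T)$ when the chain has matrix $J$ and a uniform start.

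\begin{lemma}\label{lem:stable}
For every $K,\delta>0$ there is $c=c(\beta,K,\delta)>0$ with the following property. For each fixed $T$ and all large $N$, outside an event of probability $e^{-cN}$ for $J$,
\[
\mu_J\big\{y:\mu_{J+D}(y)<e^{-\delta N}\mu_J(y)\big\}\le e^{-cN}\qquad\text{for all }D\text{ with }\|D\|_F\le K .
\]
\end{lemma}

\begin{proof}
Let $\ell=\log(\Pi_J(\bx)/\Pi_{J+D}(\bx))$ for the trajectory up to time $T$, and let $\mathcal V=\sum_{t<T}|Dx_t|^2$. Since $(\log\cosh)''\le1$,
\[
\ell\le-\beta\sum_{t<T}\big(x_{t+1}-\theta(Jx_t)\big)\cdot Dx_t+\frac{\beta^2}2\mathcal V .
\]
Hoeffding's lemma, applied at each step, gives $\E_Je^{\ell-\beta^2\mathcal V}\le1$. The set in the statement has $\mu_{J+D}$-mass at most $e^{-\delta N}$. With $\upsilon=\delta/(4\beta^2)$, its $\mu_J$-mass is therefore at most
\[
e^{-\delta N/2}+\PP_J(\ell>\delta N/2)\le e^{-\delta N/2}+e^{-\delta N/4}+\PP_J(\mathcal V>\upsilon N).
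\]
Take $n=\lceil2K^2/\upsilon\rceil$ independent trajectories, and let $C_\bx$ be the Gram matrix of all their states. The sum of their values of $\mathcal V$ is at most $K^2N\|C_\bx\|$. Hence
\[
\PP_J(\mathcal V>\upsilon N)^n\le\PP_J(\|C_\bx\|>2).
\]
The right side does not involve $D$. By Lemma \ref{lem:gram} and Markov's inequality, it is at most $e^{-c_0N/3}$ outside an event of probability $e^{-c_0N/3}$. Neither $n$ nor $c_0$ depends on $T$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\mathfrak z=\frac12\log2\pi e$ if $r<\infty$, and $\mathfrak z=0$ if $r=\infty$. Let $p_J$ be the density of $Y_r(x)$ for $x\sim\pi_J$. We show that, for $y$ sampled from $p_J$,
\begin{equation}\label{eq:AEP}
-\frac1N\log p_J(y)\to\iota_*(r)+\mathfrak z\quad\text{in probability}.
\end{equation}

Fix $K,\delta>0$. Let $c$ be given by Lemma \ref{lem:stable}, and put $\epsilon=\min(\delta,c/4)$. Since $c$ does not depend on $T$, Lemma \ref{lem:fixed} allows us to choose $T$ with $\iota_T^+\le\iota_T^-+\epsilon$. Put $a=\iota_T^-(r)+\mathfrak z$. Let $k_{J,z}$ be the density of $Y_r(x)$ for $x\sim P_J^T(z,\cdot)$. For $\eta>0$, take $(J,J',z)$ from Lemma \ref{lem:couple}, and define
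\begin{align*}
\mathcal Y&=\big\{y:\ e^{-N(a+\epsilon)}\le k_{J',z}(y)\le e^{-N(a-\epsilon)},\ \ \mu_{J'}(y)\ge e^{-N(a+2\epsilon)}\big\},\\
\mathcal A_1&=\big\{y:\ \mu_J(y)<e^{-\delta N}\mu_{J'}(y)\big\},\qquad
\mathcal A_2=\big\{y:\ p_J(y)>e^{-N(a-2\epsilon)}\big\}.
\end{align*}

Suppose for a moment that $(J',z)$ has law $\PP_0$, and sample $y$ from $k_{J',z}$. Given $z$, conjugation by $\mathrm{diag}(z)$ puts us in the case $\tilde q=1$ of Theorem \ref{thm:finite}. Given $J'$ alone, $y$ has density $\mu_{J'}$, which is the case $\tilde q=0$. By that theorem, \eqref{eq:concH} and \eqref{eq:concI}, the event $y\notin\mathcal Y$ is exponentially unlikely. So there is $c_1>0$, independent of $\eta$, such that
\[
k_{J',z}(\mathcal Y^c)\le e^{-c_1N}
\]
outside an exponentially unlikely event for $(J',z)$.

By (b) and \eqref{eq:transfer}, this bound holds for our triple with probability $1-o(1)$. So does the conclusion of Lemma \ref{lem:stable} for the matrix $J'$. By (c), $\|J-J'\|_F\le K$ with probability at least $1-2/K^2$. On $\mathcal Y$ we have $k_{J',z}\le e^{3\epsilon N}\mu_{J'}$, and the set $\mathcal A_2$ has volume at most $e^{N(a-2\epsilon)}$. On these events, therefore,
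\[
k_{J',z}(\mathcal Y\cap\mathcal A_1)\le e^{3\epsilon N-cN}\le e^{-\epsilon N},\qquad k_{J',z}(\mathcal Y\cap\mathcal A_2)\le e^{-\epsilon N}.
\]
Put $c_2=\min(c_1,\epsilon)$. If the bound in (d) also holds, data processing and \eqref{eq:transfer} give
\[
k_{J,z}(\mathcal Y^c\cup\mathcal A_1\cup\mathcal A_2)\le\eta/c_2+o(1).
\]

Now sample $y$ from $k_{J,z}$. By (a) and stationarity, its density given $J$ is $p_J$. Since $\eta$ is arbitrary, with probability at least $1-2/K^2-o(1)$ we have
\[
p_J(y)\le e^{-N(a-2\epsilon)},\qquad\mu_J(y)\ge e^{-N(a+2\epsilon+\delta)}.
\]
Moreover, $p_J(y)<e^{-\delta N}\mu_J(y)$ has probability at most $e^{-\delta N}$. As $|a-\iota_*(r)-\mathfrak z|\le\epsilon$, the two sides of \eqref{eq:AEP} differ by at most $5\delta$ with probability at least $1-2/K^2-o(1)$. Since $K$ and $\delta$ are arbitrary, \eqref{eq:AEP} follows.

The left side of \eqref{eq:AEP} is uniformly integrable. Indeed, its absolute value is at most $\log2+2\beta\|J\|$ if $r=\infty$, and at most $C(1+|Z|_N^2)$ otherwise. Its conditional expectation given $J$ therefore converges in $L^1$. This proves (i) and (ii).

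For (iii), take $r=\infty$, $T=t$, $a=\iota_t^-(\infty)$ and any $\epsilon>0$. Omit $\mathcal A_1$, omit the condition on $\mu_{J'}$ from $\mathcal Y$, and define $\mathcal A_2$ with $k_{J,z}$ in place of $p_J$. The same argument shows that a sample from $k_{J,z}$ lies in $\mathcal Y\setminus\mathcal A_2$ with probability $1-O(\eta)-o(1)$. The set $\mathcal Y$ has at most $e^{N(a+\epsilon)}$ points. Those of its points with $k_{J,z}(y)<e^{-N(a+2\epsilon)}$ thus have total mass at most $e^{-\epsilon N}$. Hence $-N^{-1}\log P_J^t(x_0,x_t)\to\iota_t^-(\infty)$ in probability, and in $L^1$. Take conditional expectations given $J$ and subtract from (i).
\end{proof}

\end{document}
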